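# Approximate Degree Sets the Sample Complexity of Distances between Quantum Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a generative quantum model requires estimating a distance between two ensembles of states from labeled copies. Yao, Li, Chen and Zhuang showed that estimating the MMD-$k$ distance between $N$-state ensembles takes $\Theta(N^{1-1/k})$ samples, for constant $k$ and a constant error of order $4^{-k}$. We determine the sample complexity jointly in $N$, $k$, the error $\epsilon$ and the failure probability, in every dimension, up to universal constant factors in the sample size and in $\epsilon$. It is governed by the approximate degree $t\asymp\min\{k,\sqrt{k\ln(1/\epsilon)}\}$ of the monomial $x^k$. At a fixed small error, the exponent of $N$ is $1-\Theta(1/\sqrt k)$, and the cost becomes $\Theta(Nk/\ln N)$ once $k\gtrsim\ln^2N$. For large orders and vanishing error $\epsilon\gg N^{-1/2}$, we also find the leading constant: the cost is $(1+o(1))Nk\ln(1/\epsilon)/\ln N$. Finally, in fixed dimension we identify the exact exponent for every continuous distance, outside a countable set of errors. In particular, the Wasserstein distance needs only polynomially sublinear sample size.

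## I. Introduction

A loss function for quantum generative learning must separate the model's ensemble from the target, and it must be measurable from a limited number of copies [2]. These requirements compete because the learner cannot choose which state to receive. Any property beyond the average state has to be inferred from labels that happen to repeat.

Yao, Li, Chen and Zhuang [1] quantified this competition for MMD-$k$, the squared Hilbert–Schmidt distance between $k$-th moment operators. Their main theorem gives the sample complexity $\Theta(N^{1-1/k})$ for constant $k$, which is the waiting time for a label to appear $k$ times. Their lower bound is proved at error $4^{-k}/4$, so it does not say how the cost grows with $k$ at a given error. For $k=\Theta(N)$, the scale at which MMD-$k$ separates all ensembles, they obtain $\Theta(N^2)$ within a class of block-SWAP protocols and leave general protocols open.

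**Our contributions.** We give lower and upper bounds for all $N$ and $k$, for arbitrary measurements and with universal constants (Theorems 1 and 2). For a fixed small error and a fixed failure probability, they compare with Ref. [1] as follows.

| Distance | Ref. [1] | This work |
|---|---|---|
| MMD-$k$, large constant $k$ | $O(N^{1-1/k})$ | $N^{1-\Theta(1/\sqrt k)}$ |
| MMD-$k$, $k\ge\ln^2N$ | no general lower bound | $\Theta(Nk/\ln N)$ |
| MMD-$k$, $k=\Theta(N)$ | $\Theta(N^2)$ for block-SWAP protocols | $\Theta(N^2/\ln N)$ over all protocols |
| Wasserstein, fixed dimension $d$ | between $N^{1-O(1/d)}$ and $O(N\ln N)$ | $N^{1-\Theta(1/d)}$ |

Thus $k$-fold repetitions of a label are unnecessary at moderate accuracy. At error below $4^{-k}/2$ we recover the exponent of Ref. [1], now with the optimal dependence on order, error and confidence. Theorem 3 gives the exact leading constant at large order. Theorem 4 gives the exact exponent for continuous distances.

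**Related works.** *Quantum ensembles.* The model, the use of collision blocks and the collision lower bound come from Ref. [1]. Yao and Zhuang [3] study testing between two known ensembles and point out the role of the first differing moment.

*Frame potentials.* Bao, Fang, Nakata and Wang [4] use the low approximate degree of $x^k$ [5, 6] to speed up frame-potential estimation with coherent oracle access. They prove the sample complexity $\Theta(k/\epsilon^2)$ when copies can be repeated on demand, and give an upper bound for labeled single copies. We return to that bound in Section IV.

*Classical functional estimation.* Using the dual of polynomial approximation to build moment-matched priors is a standard method [7]. Logarithmic savings are known for populations of binomial parameters [8, 9] and for predicting unseen species [10, 11]. Our lower bounds reduce to a classical problem of this kind.

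*Collective measurements.* Our two-block observables are functions of the measurement used for optimal overlap estimation [12]. Their norms are controlled by the eigenvalues of the Berezin transform [13]. Averaging noncommuting pair observables before measuring is the method of quantum U-statistics [14, 15].

## II. Preliminary: Ensembles, Sampling and Approximate Degree

Write $\psi=|\psi\rangle\langle\psi|$ and $F(\psi,\phi)=|\langle\psi|\phi\rangle|^2$. An ensemble $\mathcal E$ is the uniform distribution on $N$ pure states in $\mathbb C^d$, where $d\ge2$. For any probability measure $\mu$ on pure states, let $R_k(\mu)=\int\psi^{\otimes k}d\mu$. The MMD-$k$ distance [1] is
$$
\mathcal D^{(k)}(\mu,\nu)=\|R_k(\mu)-R_k(\nu)\|_{\rm HS}^2=\bar F^{(k)}(\mu,\mu)+\bar F^{(k)}(\nu,\nu)-2\bar F^{(k)}(\mu,\nu),
$$
where $\bar F^{(k)}(\mu,\nu)=\iint F^k\,d\mu\,d\nu$. Density operators are within Hilbert–Schmidt distance $\sqrt2$ of each other, so
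$$
|\mathcal D^{(k)}(\mu,\nu)-\mathcal D^{(k)}(\mu',\nu')|\le2\sqrt2\big(\|R_k(\mu)-R_k(\mu')\|_{\rm HS}+\|R_k(\nu)-R_k(\nu')\|_{\rm HS}\big).\tag{1}
$$

**Definition 1 (Sample complexity).** A sample is a uniformly random label together with one copy of the corresponding state. The sample complexity $M$ is the least number of samples from each ensemble for which some joint measurement estimates the distance within $\epsilon$, with probability at least $1-\delta$, for every pair of ensembles.

Ref. [1] requires the states of an ensemble to be distinct. Allowing repeated states does not change $M$ for the distances considered here. Both the distance and the output law of a fixed protocol are continuous in the states, so the guarantee passes to limits. We therefore allow repetitions.

**Definition 2 (Approximate degree).** Let
$$
E_j(k)=\min_{\deg p\le j}\ \max_{0\le x\le1}|x^k-p(x)|,\qquad \deg_\eta(k)=\min\{j:E_j(k)\le\eta\}.
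$$

We have $E_0(k)=1/2$, and Chebyshev's theorem gives $E_{k-1}(k)=2\cdot4^{-k}$. The following estimate goes back to Newman and Rivlin [5]. Appendix A proves it with a dual measure that we need again later.

**Lemma 1 (Size of the approximate degree).** For $1\le t\le k$,
$$
\tfrac1{100}e^{-12t^2/k}\le E_{t-1}(k)\le e^{-t^2/(k+1)}.
$$
Consequently, for $0<\eta\le10^{-3}$,
$$
\min\{k,\tfrac1{12}\sqrt{k\ln(1/\eta)}\}\le\deg_\eta(k)\le\min\{k,\sqrt{2k\ln(1/\eta)}\}.
$$

Throughout, $c$ and $C$ are positive universal constants whose values may change, and
$$
u=\ln(1/\delta),\qquad s=u/\epsilon^2,\qquad L=\ln(1/\epsilon),\qquad\Lambda=\ln(N/u).
$$
Note that $s\le N$ is equivalent to $\Lambda\ge2L$.

## III. Sample Complexity at Every Order and Accuracy

### A. Sample complexity of MMD-$k$

For an integer $t\ge1$, define
$$
\Phi(t)=\begin{cases}t\left(1+\dfrac t\Lambda\right)N^{1-1/t}s^{1/t},&s\le N,\\[2mm] ks,&s>N.\end{cases}\tag{2}
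$$

**Theorem 1 (Uniform lower bound for MMD-$k$).** For all $N,k\ge1$, $d\ge2$, $0<\epsilon\le10^{-6}$ and $0<\delta\le1/4$,
$$
M\ge c\,\Phi\big(\deg_{4\epsilon}(k)\big).
$$

**Theorem 2 (Uniform upper bound for MMD-$k$).** In the same range of parameters,
$$
M\le C\,\Phi\big(\deg_{\epsilon/8}(k)\big).
$$

The proofs are in Appendices B1 and B2. We have not optimized the numerical constants. The two degrees differ only through a factor $32$ in the error. In the following regimes this has no effect on the order of $\Phi$:
$$
M\asymp\begin{cases}
ks,& s>N,\\
kN^{1-1/k}s^{1/k},& s\le N\text{ and }\epsilon<4^{-k}/2,\\
NkL/\Lambda,& s\le N\text{ and }kL\ge\Lambda^2.
\end{cases}\tag{3}
$$
In the second case both degrees equal $k$. In the third, both are of order $\sqrt{kL}\ge\Lambda$, so $(s/N)^{1/t}\asymp1$. Conversely, Theorem 2 gives an exponent smaller than $1-1/k$ as soon as $\epsilon\ge16\cdot4^{-k}$.

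The protocol replaces $F^k$ by a polynomial $p(F)$ of lower degree. It collects blocks of $m$ copies sharing a label, and on pairs of blocks it measures an observable with mean $p(F)$. When $t\lesssim\Lambda$, it suffices to take $m$ of order $t$. The observable then has norm $e^{O(t)}$, but the number of blocks grows as the $m$-th power of the sample size, so this costs only a constant factor. When $t\gtrsim\Lambda$, we take $m\asymp t^2/\Lambda$. The norm is then a small power of $N$, and averaging over labels absorbs it.

*Large moment orders.* In the third regime of Eq. (3), the constant can be determined.

**Theorem 3 (Leading constant at large order).** Fix $\delta\in(0,1/4]$. Let $N\to\infty$, and let $k$, $\epsilon$ and $d\ge2$ depend on $N$ in any way such that
$$
\epsilon\to0,\qquad N\epsilon^2\to\infty,\qquad \frac{k\ln(1/\epsilon)}{\ln^2N}\to\infty.
$$
Then
$$
M=(1+o(1))\,\frac{Nk\ln(1/\epsilon)}{\ln N}.
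$$

The upper bound uses one observable that averages over all pairs of blocks. The proof is in Appendix B3.

*Classical analogy.* Take $\epsilon=N^{-\rho}$ with $0<\rho<1/2$, and $k\gg\ln N$. Theorem 3 says that about $\rho k$ copies per label are necessary and sufficient to estimate a $k$-copy quantity. This is the exponent that Polyanskiy and Wu [11] found for extrapolating a species count to a sample $1/\rho$ times as large. Here it is attained even though the states do not commute, neither ensemble is known, and the dimension is arbitrary.

### B. Sample complexity of continuous distance metrics

When everything except $N$ is fixed, the errors at which the exponent jumps can be located exactly. Fix $d$, and let $\mathcal D$ be a weakly continuous real function of two probability measures on pure states. Define
$$
\omega_t=\max\big\{|\mathcal D(\mu,\nu)-\mathcal D(\mu',\nu')|:\ R_t(\mu)=R_t(\mu'),\ R_t(\nu)=R_t(\nu')\big\}.
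$$
This is the ambiguity in $\mathcal D$ that remains when the $t$-th moments are known.

**Theorem 4 (Exact exponent for continuous distances).** The sequence $\omega_t$ is nonincreasing and tends to zero. Fix $\epsilon>0$, $\delta\in(0,1/2)$ and $t\ge1$.

1. If $\omega_{t-1}>2\epsilon$, then $M=\Omega(N^{1-1/t})$.
2. If $\omega_t<2\epsilon$, then $M=O(N^{1-1/t})$.

The implied constants are independent of $N$.

Hence $M=\Theta(N^{1-1/t})$ for an integer $t$ whenever $\epsilon<\omega_0/2$ is not one of the numbers $\omega_j/2$. This applies in particular to MMD-$k$. The proof is in Appendix B4.

### C. Sample complexity of Wasserstein distance

Let $W$ be the optimal transport cost for the cost function $1-F$.

**Corollary 5 (Sublinear estimation of Wasserstein distance).** For fixed $d\ge2$ and $\epsilon,\delta\in(0,1/2)$, the sample complexity of $W$ is $O(N^{1-\epsilon^2/(16d)})$.

This replaces the $O(N\ln N)$ bound of Ref. [1]. Theorem V.9 of that work gives the lower bound $\Omega(N^{1-\gamma})$, for each $\gamma\in(0,1)$, in all dimensions $d\ge C_\epsilon/\gamma$. Together, the two bounds give the exponent $1-\Theta_\epsilon(1/d)$.

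## IV. Conclusion and Discussion

The cost of estimating a distance is set by the number of moments needed to approximate it. For MMD-$k$ at fixed error, this number is of order $\sqrt k$. The hierarchy of exponents ends near $k=\ln^2N$, after which the cost grows linearly in $k$.

Our lower bound also applies to frame potentials, with $\epsilon$ and $\delta$ rescaled by constants, because
$$
\|R-R'\|_{\rm HS}^2=2\|R\|_{\rm HS}^2+2\|R'\|_{\rm HS}^2-4\|(R+R')/2\|_{\rm HS}^2 .
$$
For uniform weights and Rényi order two, the single-copy bound stated in Theorem 2.4 of Ref. [4] reads $\widetilde O(k/\epsilon^2+N/\epsilon)$. Its authors ask whether the entropy-dependent second term is needed. Equation (3) shows that a term growing with $N$ is needed, and that at large order it carries a factor $k$. That bound therefore cannot hold uniformly in $k$ as written.

We have treated uniform pure-state ensembles and counted only samples. Unknown nonuniform weights and the gate cost of attaining Theorem 3 are not addressed.

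## Appendix A: Polynomial approximation: Proofs for Section II

### 1. Legendre coefficients of a monomial

Let $P_\ell$ be the Legendre polynomial, so that $|P_\ell|\le P_\ell(1)=1$ on $[-1,1]$. For $0\le\ell\le m$, set
$$
\beta_\ell(m)=\prod_{i=1}^\ell\frac{m+1-i}{m+1+i},\qquad
T_\ell(m)=\prod_{i=1}^\ell\frac{m+1-i}{m+i}=\frac{\binom{2m}{m+\ell}}{\binom{2m}m},\qquad
a_\ell(m)=\frac{2\ell+1}{m+1}\beta_\ell(m).
$$
Set all three to zero for $\ell>m$. Rodrigues' formula gives $\int_0^1x^mP_\ell(2x-1)\,dx=\beta_\ell(m)/(m+1)$, and subtraction gives $a_\ell=T_\ell-T_{\ell+1}$. Hence
$$
x^m=\sum_\ell a_\ell(m)P_\ell(2x-1),\qquad\sum_{\ell\ge r}a_\ell(m)=T_r(m).\tag{A1}
$$

For $\ell\le m$ we have
$$
-\ln T_\ell(m)=2\sum_{i=1}^\ell\operatorname{artanh}\frac{i-1/2}{m+1/2},\qquad-\ln\beta_\ell(m)=2\sum_{i=1}^\ell\operatorname{artanh}\frac i{m+1}.
$$
The inequalities $y\le\operatorname{artanh}y\le y/(1-y^2)$ give
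$$
T_\ell(m)\le e^{-\ell^2/(m+1)},\qquad\beta_\ell(m)\le e^{-\ell(\ell+1)/(m+1)}\qquad(\ell\ge0),\tag{A2}
$$
$$
-\ln T_\ell(m)\le\frac{\ell^2/m}{1-\ell^2/m^2},\qquad-\ln\beta_\ell(m)\le\frac{\ell(\ell+1)/m}{1-\ell^2/m^2}\qquad(\ell<m).\tag{A3}
$$
Both products increase with $m$. At $m=\ell$, we have $T_\ell(\ell)=1/\binom{2\ell}\ell$ and $\beta_\ell(\ell)=1/\binom{2\ell+1}\ell$, each at least $4^{-\ell}$. For $T_\ell$, use this bound when $\ell>m/2$ and Eq. (A3) otherwise. This gives
$$
T_\ell(m)\ge e^{-3\ell^2/m},\qquad\beta_\ell(m)\ge4^{-\ell}\qquad(\ell\le m,\ m\ge1).\tag{A4}
$$

### 2. A dual measure

Call a signed measure on $[0,1]$ *$t$-null* if its total variation norm is at most one and it annihilates all polynomials of degree less than $t$.

**Lemma 2 (Fejér measure).** For integers $t,w\ge1$, there is a $t$-null measure $\sigma_{t,w}$ such that, for every integer $m\ge1$,
$$
\int x^m\,d\sigma_{t,w}\ge\frac w{2\sqrt m}\,T_{t+2w-2}(m).
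$$

*Proof.* The Fejér kernel $f_w(\theta)=\sum_{|i|<w}(1-|i|/w)\cos i\theta$ is nonnegative and has mean one. Let $\sigma_{t,w}$ be the image of $\cos((t+w-1)\theta)f_w(\theta)\,d\theta/2\pi$ under $x=\cos^2(\theta/2)$. Its norm is at most one. The $j$-th Fourier coefficient of $x^m$ is $4^{-m}\binom{2m}{m+j}$, so
$$
\int x^m\,d\sigma_{t,w}=\sum_{|i|<w}\Big(1-\frac{|i|}w\Big)4^{-m}\binom{2m}{m+t+w-1+i}.
$$
This vanishes for $0\le m<t$. The weights sum to $w$, and each binomial coefficient is at least $\binom{2m}{m+t+2w-2}$. The bound $4^{-m}\binom{2m}m\ge1/(2\sqrt m)$ completes the proof. ∎

### 3. Proof of Lemma 1

Truncating Eq. (A1) gives $E_{t-1}(k)\le T_t(k)\le e^{-t^2/(k+1)}$.

For the lower bound, use $E_{t-1}(k)\ge\int x^kd\sigma_{t,w}$ and Eq. (A4). If $t>k/3$, take $w=1$. Since $\sqrt k\le e^k\le e^{9t^2/k}$, we obtain $E_{t-1}(k)\ge\frac12e^{-12t^2/k}$.

If $t\le k/3$, take $w=\lceil\sqrt k/3\rceil$. Then $j=t+2w-2$ satisfies $j\le k$ and $j^2\le2t^2+8k/9$. Hence
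$$
E_{t-1}(k)\ge\tfrac16e^{-8/3}e^{-6t^2/k}\ge\tfrac1{100}e^{-12t^2/k}.
$$

Now let $t=\deg_\eta(k)\ge1$. From $E_{t-1}(k)>\eta$ we get $t^2\le2k\ln(1/\eta)$. If $t<k$, then $E_t(k)\le\eta$ gives
$$
4t^2\ge(t+1)^2\ge\frac k{12}\ln\frac1{100\eta}\ge\frac k{36}\ln\frac1\eta.\qquad∎
$$

## Appendix B: Sample complexity: Proofs for Section III

### 1. Proof of Theorem 1: lower bound for MMD-$k$

All hard instances are qubit ensembles, and so embed in any dimension. We first prove a criterion that also gives the lower bound in Theorem 3.

**Lemma 3 (Testing criterion).** Let $\delta\le1/4$ and $400s\le N$. Suppose that $M$ samples suffice, and that $\lambda>0$ satisfies
$$
\Pr[\mathrm{Poi}(N\lambda)<M]\le\delta/4.\tag{B1}
$$
Let $\gamma\in(0,1]$ and $t\ge1$, and let $\sigma$ be a $t$-null measure with
$$
\Gamma:=\int(1-\gamma+\gamma x)^k\,d\sigma\ge4\epsilon.
$$
Then, for $Z\sim\mathrm{Poi}(\gamma\lambda)$,
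$$
\mathbb E\min\{1,(Z+1)T_t(Z)\}\ge c\,\Gamma^2s/N.\tag{B2}
$$

*Proof.* *Construction of the two hypotheses.* Put $v=4\epsilon/\Gamma\le1$. Define probability measures on $[0,1]$ by
$$
\bar\pi=\tfrac12|\sigma|+\big(1-\tfrac12\|\sigma\|\big)\mathrm{Leb},\qquad\pi_h=\bar\pi+(-1)^h\tfrac v2\sigma,\qquad h\in\{0,1\}.
$$
Let $\mu_h$ be the law of the state
$$
\sqrt{1-\gamma+\gamma x}\,|0\rangle+e^{\mathrm i\theta}\sqrt{\gamma(1-x)}\,|1\rangle,\tag{B3}
$$
where $x\sim\pi_h$ and $\theta$ is an independent uniform phase. Under hypothesis $h$, the $N$ states of $\mathcal E_2$ are drawn independently from $\mu_h$ and then kept fixed. Under both hypotheses, the states of $\mathcal E_1$ are drawn independently from a law $\nu$, chosen next.

*Separation of the distances.* The gap $G(\nu)=\mathcal D^{(k)}(\nu,\mu_1)-\mathcal D^{(k)}(\nu,\mu_0)$ equals
$$
\|R_k(\mu_1)\|_{\rm HS}^2-\|R_k(\mu_0)\|_{\rm HS}^2+2\operatorname{Tr}\big[R_k(\nu)(R_k(\mu_0)-R_k(\mu_1))\big].
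$$
If $\nu$ is the point mass at $|0\rangle$, the last term is $2v\Gamma=8\epsilon$. If $\nu$ is the qubit Haar measure, it is zero, because $R_k(\nu)$ is then proportional to the identity on the symmetric subspace. One of these two choices therefore has $|G(\nu)|\ge4\epsilon$. Fix that choice.

For either ensemble, the Hilbert–Schmidt distance between its $k$-th moment operator and the mean of that operator has expectation at most $N^{-1/2}\le\epsilon/20$. Changing one state changes this distance by at most $\sqrt2/N$. By McDiarmid's inequality, it exceeds $\epsilon/6$ with probability at most $e^{-N(7\epsilon/60)^2}\le\delta^5$. By Eq. (1),
$$
|\mathcal D^{(k)}(\mathcal E_1,\mathcal E_2)-\mathcal D^{(k)}(\nu,\mu_h)|<\epsilon
$$
except with probability $2\delta^5\le\delta/4$.

Draw $\mathrm{Poi}(N\lambda)$ samples from $\mathcal E_2$. If there are at least $M$, run the estimator on the first $M$, together with $M$ samples from $\mathcal E_1$. Output the $h$ for which $\mathcal D^{(k)}(\nu,\mu_h)$ is closer to the estimate. This test errs with probability at most $3\delta/2$ under each hypothesis.

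*Reduction to a classical experiment.* The labels of $\mathcal E_2$ receive independent $\mathrm{Poi}(\lambda)$ numbers of copies. After averaging over $\theta$, $m$ copies of the state (B3) form a mixture of Dicke states whose Hamming weight is $J\sim\mathrm{Bin}(m,\gamma(1-x))$. By Poisson thinning, $(m,J)$ can be generated as
$$
Z\sim\mathrm{Poi}(\gamma\lambda),\qquad J\sim\mathrm{Bin}(Z,1-x),\qquad m=Z+\mathrm{Poi}((1-\gamma)\lambda),
$$
with the last Poisson variable independent of the rest.

Let $Q_h$ be the law of $(Z,J)$ when $x\sim\pi_h$. The prior-averaged input of the test is prepared from $Q_h^{\otimes N}$ by a channel that does not depend on $h$. Thus $\mathrm{TV}(Q_0^{\otimes N},Q_1^{\otimes N})\ge1-3\delta$.

Write $H^2=\sum(\sqrt{Q_0}-\sqrt{Q_1})^2$. Le Cam's inequality gives
$$
(1-H^2/2)^{2N}\le1-(1-3\delta)^2\le\min\{6\delta,15/16\}\le e^{-cu}.
$$
Since $u\le N$, it follows that $H^2\ge cu/N$.

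*Bounding the Hellinger distance.* Let
$$
q_m(j)=\int\binom mj(1-x)^jx^{m-j}\,d\sigma,
$$
and define $\bar q_m(j)$ in the same way from $\bar\pi$. Then
$$
H^2\le\sum\frac{(Q_0-Q_1)^2}{Q_0+Q_1}=v^2\,\mathbb E\sum_{j=0}^Z\frac{q_Z(j)^2}{2\bar q_Z(j)}.
$$
Because $2\bar\pi\ge|\sigma|+\mathrm{Leb}$, we have $2\bar q_m(j)\ge\max\{|q_m(j)|,1/(m+1)\}$. At $Z=m$, the inner sum is therefore at most $\min\{1,(m+1)\sum_jq_m(j)^2\}$.

Take two states of the form (B3) with $\gamma=1$, parameters $x,x'$ and independent uniform phases. By the Dicke decomposition, $\sum_jq_m(j)^2$ is the $\sigma\otimes\sigma$ integral of the phase average of $F^m$. By the Legendre addition theorem, the phase average of $P_\ell(2F-1)$ is $P_\ell(2x-1)P_\ell(2x'-1)$. Since $\sigma$ is $t$-null, Eq. (A1) gives
$$
\sum_jq_m(j)^2=\sum_\ell a_\ell(m)\Big(\int P_\ell(2x-1)\,d\sigma\Big)^2\le T_t(m).
$$
Combining the two bounds on $H^2$ with $v=4\epsilon/\Gamma$ proves Eq. (B2). ∎

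The left side of Eq. (B2) is at most $\Pr[Z\ge t]\le(\gamma\lambda)^t/t!$. The lemma therefore implies
$$
\gamma\lambda\ge c\,t\,(\Gamma^2s/N)^{1/t}.\tag{B4}
$$

We now prove Theorem 1. Write $\tau=\deg_{4\epsilon}(k)$, so that $\tau\le k$ and $\tau^2\le2kL$.

*Step 1: The bound $ks$.* Let every state of $\mathcal E_1$ be $|0\rangle$, and every state of $\mathcal E_2$ be $\cos\theta|0\rangle+\sin\theta|1\rangle$. The distance is $2-2\cos^{2k}\theta$. On $[1/(4\sqrt k),1/(2\sqrt k)]$, its derivative satisfies
$$
4k\cos^{2k-1}\theta\sin\theta\ge4k\cdot\tfrac34\cdot0.9\,\theta\ge\tfrac23\sqrt k.
$$
Two angles in this interval that differ by $y=4\epsilon/\sqrt k$ thus give distances more than $2\epsilon$ apart. The estimator distinguishes them with error at most $\delta$. By the Helstrom bound,
$$
e^{-2My^2}\le\cos^{2M}y\le4\delta(1-\delta)\le\delta^{1/5}.
$$
Hence $M\ge ks/160$.

This proves the theorem for $s>N$. It also covers $N/400<s\le N$, where $\tau^2\le k\Lambda$ gives $\Phi(\tau)\le2kN\le800ks$.

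From now on assume $400s\le N$, and set $\lambda=2M/N$. Since $M\ge ks/160\ge8u$, we have $\Pr[\mathrm{Poi}(2M)<M]\le e^{-M/4}\le\delta/4$. Thus Eq. (B1) holds.

*Step 2: The collision term.* By duality for best uniform approximation, there is a $\tau$-null measure with $\int x^kd\sigma=E_{\tau-1}(k)>4\epsilon$. Lemma 1 gives $E_{\tau-1}(k)\ge e^{-12\tau}/100$. Equation (B4) with $\gamma=1$ and $t=\tau$ yields
$$
M\ge c\,\tau N^{1-1/\tau}s^{1/\tau}.\tag{B5}
$$
If $kL<96\Lambda^2$, then $\tau\le14\Lambda$, and this proves the theorem.

*Step 3: The large-order term.* Suppose $kL\ge96\Lambda^2$. Set
$$
b=96\Lambda^2/L,\qquad\gamma=b/k\le1,\qquad t=\lceil\Lambda\rceil,\qquad w=\lceil\sqrt b/10\rceil,
$$
and take $\sigma=\sigma_{t,w}$. Note that $b\ge192\Lambda$.

For $B\sim\mathrm{Bin}(k,\gamma)$ we have $(1-\gamma+\gamma x)^k=\mathbb E\,x^B$. By Chebyshev's inequality, $B\in[b/2,2b]$ with probability at least $1/2$. The integer $j=t+2w-2$ satisfies
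$$
j\le2\Lambda+\sqrt b/5\le b/2,\qquad6j^2/b\le L/2+12/25.
$$
All moments of $\sigma$ are nonnegative, so Lemma 2 and Eq. (A4) give
$$
\Gamma\ge\frac12\cdot\frac{\sqrt b/10}{2\sqrt{2b}}\,e^{-6j^2/b}\ge\frac{\sqrt\epsilon}{100}\ge4\epsilon.
$$
Then $\Gamma^2s/N\ge u/N\ge e^{-t}$, and Eq. (B4) gives $\gamma\lambda\ge c\Lambda$. Therefore
$$
M\ge c\,\frac{NkL}\Lambda\ge c\,\frac{\tau^2}\Lambda N^{1-1/\tau}s^{1/\tau}.
$$
Together with Eq. (B5), this proves Theorem 1. ∎

### 2. Proof of Theorem 2: upper bound for MMD-$k$

**Lemma 4 (Legendre observables).** For $m\ge1$, $0\le\ell\le m$ and $d\ge2$, there is a Hermitian operator $K_\ell$ on $\mathrm{Sym}^m(\mathbb C^d)^{\otimes2}$, invariant under exchange of the two blocks, with the following properties. For all pure states $\psi,\phi$ and $|\Psi\rangle=|\psi\rangle^{\otimes m}|\phi\rangle^{\otimes m}$:

1. $\langle\Psi|K_\ell|\Psi\rangle=P_\ell(2F(\psi,\phi)-1)$.
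2. $\|K_\ell\|\le\beta_\ell(m)^{-1}$.
3. $\|(I\otimes\langle\phi|^{\otimes m})K_\ell|\Psi\rangle\|\le\beta_\ell(m)^{-1/2}$.

*Proof.* Write $\beta=\beta_\ell(m)$.

*Qubits.* Choose a basis $Y_1,\dots,Y_{2\ell+1}$ of real degree-$\ell$ spherical harmonics on the Bloch sphere, normalized so that $\sum_iY_i(\psi)Y_i(\phi)=P_\ell(2F(\psi,\phi)-1)$. With $d\phi$ the Haar probability measure, define
$$
A_i=\frac{m+1}\beta\int Y_i(\phi)\,\phi^{\otimes m}\,d\phi,\qquad K_\ell=\sum_iA_i\otimes A_i.
$$
The Funk–Hecke formula and Eq. (A1) give $\operatorname{Tr}(A_i\psi^{\otimes m})=Y_i(\psi)$. This proves property 1.

Rotations transform the family $(A_i)$ by orthogonal matrices. Hence $\sum_iA_i^2$ commutes with the irreducible action of $U(2)$ on the $(m+1)$-dimensional space $\mathrm{Sym}^m(\mathbb C^2)$, and is a scalar. Its trace is
$$
\frac{m+1}\beta\int\sum_iY_i(\phi)^2\,d\phi=\frac{m+1}\beta.
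$$
Thus $\sum_iA_i^2=I/\beta$. The operator Cauchy–Schwarz inequality gives
$$
\Big\|\sum_iA_i\otimes A_i\Big\|\le\beta^{-1},\qquad\Big\|\sum_iY_i(\phi)A_i\Big\|\le\beta^{-1/2}.
$$
These imply properties 2 and 3.

*Arbitrary dimension.* By Pieri's rule, for every $d\ge2$ the space $\mathrm{Sym}^m(\mathbb C^d)^{\otimes2}$ is the multiplicity-free sum of the $U(d)$ representations of shapes $(2m-j,j)$, $0\le j\le m$. The projectors onto them are the restrictions of central idempotents $\Pi_j\in\mathbb C[S_{2m}]$, which do not depend on $d$.

The qubit operator is $U(2)$-invariant, so it equals $\sum_jy_j\Pi_j$ for some real $y_j$. Define $K_\ell$ by this formula in every dimension. Its norm is still $\max_j|y_j|$. For any two-dimensional subspace $V$, it preserves $\mathrm{Sym}^m(V)^{\otimes2}$ and acts there as the qubit operator. Choosing $V$ to contain $|\psi\rangle$ and $|\phi\rangle$ gives properties 1 and 3. ∎

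**Lemma 5 (Collecting blocks).** For all $m,n\ge1$, there is a sampling procedure that reads only labels and has the following properties.

1. With probability at least $1-e^{-n/4}$, it returns $n$ disjoint blocks, each consisting of $m$ copies with a common label.
2. It uses more than $16m\max\{n,N^{1-1/m}n^{1/m}\}$ samples with probability at most $e^{-n}$.
3. Let $(I_r)$ and $(J_r)$ be the block labels from two independent successful runs. For every $f:[N]^2\to[0,1]$ and $y>0$,
$$
\Pr\Big[\Big|\frac1n\sum_{r=1}^nf(I_r,J_r)-\frac1{N^2}\sum_{i,j}f(i,j)\Big|>y\Big]\le2e^{-ny^2/16}.
$$

*Proof.* Let $g=\lceil4n/N\rceil$ and $\vartheta=\min\{1,(4n/N)^{1/m}\}$. Run $g$ independent rounds, each with $\mathrm{Poi}(Nm\vartheta)$ samples. In each round, form one block from every label seen at least $m$ times.

The $gN$ pairs of a round and a label yield blocks independently. Each does so with probability
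$$
\Pr[\mathrm{Poi}(m\vartheta)\ge m]\ge\vartheta^m\Pr[\mathrm{Poi}(m)\ge m]\ge\vartheta^m/2.
$$
The first inequality follows by thinning, and the second holds because $m$ is a median of $\mathrm{Poi}(m)$. The expected number of blocks is at least $2n$, so the Chernoff bound gives property 1.

The total sample count is Poisson, with mean between $4n$ and $8m\max\{n,N^{1-1/m}n^{1/m}\}$. The Chernoff bound gives property 2.

Order the blocks by round, and randomly within each round, and return the first $n$. Condition on the number of blocks in each round. The labels within a round then form an initial segment of a uniform permutation, independently across rounds. In particular, each $(I_r,J_r)$ is uniform on $[N]^2$.

Reveal the $2n$ labels one at a time. The conditional laws given two possible values of the next label differ by a transposition within one round, which changes at most two terms of $\sum_rf(I_r,J_r)$. The Doob martingale therefore has increments at most $2$ in absolute value. Azuma's inequality gives property 3. ∎

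*The estimator.* Suppose that an observable $K$ on two $m$-copy blocks has mean $p(F)$, where $|p(x)-x^k|\le\epsilon/8$ on $[0,1]$. Suppose also that $\|K\|\le\kappa$, with $\kappa\ge1$. Put $n=\lceil C\kappa^2s\rceil$.

For each of the three terms $\bar F^{(k)}$, run Lemma 5 twice with fresh samples. Measure $K$ on the $n$ resulting pairs of blocks and average the outcomes. The error has three parts:

- The approximation error is at most $\epsilon/8$.
- The label fluctuation of $F^k$ is at most $\epsilon/16$, except with probability $2e^{-cn\epsilon^2}$, by Lemma 5.
- The measurement noise is at most $\epsilon/16$, except with probability $2e^{-cn\epsilon^2/\kappa^2}$, by Hoeffding's inequality conditional on the labels.

Each term is then accurate to $\epsilon/4$, and $\mathcal D^{(k)}$ is accurate to $\epsilon$. Abort if a run exceeds the budget in Lemma 5. For $C$ large enough, all failure events together have probability at most $\delta$. Hence
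$$
M\le Cm\max\{\kappa^2s,\ N^{1-1/m}(\kappa^2s)^{1/m}\}.\tag{B6}
$$

The block SWAP of Ref. [1] is the case $m=k$, $\kappa=1$. It gives
$$
M\le Ck\max\{s,N\},\tag{B7}
$$
which proves the theorem for $s>N$. Now let $s\le N$ and $t=\deg_{\epsilon/8}(k)$.

*Sparse regime: $1024^ts\le N$.* Write the best approximation of degree at most $t$ as $p(x)=\sum_{\ell\le t}p_\ell P_\ell(2x-1)$. Since $|p|\le2$ on $[0,1]$, orthogonality gives $|p_\ell|\le2(2\ell+1)$. Take $m=t$ and $K=\sum_\ell p_\ell K_\ell$. By Lemma 4 and Eq. (A4),
$$
\|K\|\le2(t+1)^24^t\le32^t.
$$
Equation (B6) with $\kappa=32^t$ gives $M\le CtN^{1-1/t}s^{1/t}\le C\Phi(t)$.

*Dense regime: $1024^ts>N$.* Here $\Phi(t)\ge N(t+t^2/\Lambda)/1024$. By Lemma 1, $t\ge c\min\{k,\sqrt{kL}\}$. If $L\ge\min\{k,\Lambda/4\}$, then $t+t^2/\Lambda\ge ck$, and Eq. (B7) suffices.

Otherwise, set
$$
r=\big\lceil\sqrt{(k+1)\ln(8/\epsilon)}\big\rceil\le Ct,\qquad m=\lceil2r+6r^2/\Lambda\rceil,\qquad K=\sum_{\ell<r}a_\ell(k)K_\ell.
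$$
The approximation error is at most $T_r(k)\le\epsilon/8$. For $\ell<r$, Eq. (A3) gives $-\ln\beta_\ell(m)\le4r^2/(3m)\le\Lambda/4$. The coefficients $a_\ell(k)$ are nonnegative and sum to at most one, so we may take $\kappa=e^{\Lambda/4}$. Then $\kappa^2s=ue^{\Lambda/2+2L}\le N$, and Eq. (B6) gives $M\le CmN\le C\Phi(t)$. ∎

### 3. Proof of Theorem 3: leading constant

Since $\delta$ is fixed, $\Lambda=\ln N-O(1)$. The hypotheses give $L\to\infty$, $k\to\infty$ and $kL/\Lambda^2\to\infty$, and eventually $400s\le N$. Fix $\eta\in(0,1/4)$. Implied constants in this proof may depend on $\eta$ and $\delta$.

*Lower bound.* Set
$$
b=\min\{k,\Lambda^3\},\qquad\gamma=b/k,\qquad t=\big\lceil\sqrt{(1-\eta)bL}\big\rceil,\qquad w=\lceil\sqrt b\rceil,\qquad\lambda=(1-2\eta)\frac{kL}\Lambda.
$$
Then $bL/\Lambda^2\to\infty$. Since $L\le\Lambda/2$, also $b/L\to\infty$. Hence $w=o(t)$ and $t=o(b)$.

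A $\mathrm{Bin}(k,\gamma)$ variable lies within $b^{2/3}$ of $b$ with probability $1-o(1)$. For $\sigma=\sigma_{t,w}$, Lemma 2 and Eq. (A3) therefore give
$$
\Gamma\ge\big(\tfrac12-o(1)\big)e^{-(1+o(1))t^2/b}=\epsilon^{1-\eta+o(1)}.
$$
For large $N$ we have $\Gamma\ge4\epsilon$, and the right side of Eq. (B2) is at least $ce^{-\Lambda}$.

Let $z=\gamma\lambda=(1-2\eta)bL/\Lambda$. Then $z\le\Lambda^3$ and $z/\Lambda\to\infty$. By the Chernoff bound, $Z\sim\mathrm{Poi}(z)$ exceeds $z+\sqrt{6\Lambda z}=(1+o(1))z$ with probability at most $e^{-2\Lambda}$. By Eq. (A2), the left side of Eq. (B2) is at most
$$
e^{-2\Lambda}+O(\Lambda^3)\exp\Big(-(1-o(1))\frac{1-\eta}{1-2\eta}\Lambda\Big)=o(e^{-\Lambda}).
$$
So Eq. (B2) fails for large $N$, and by Lemma 3, Eq. (B1) must fail too. Chebyshev's inequality for $\mathrm{Poi}(N\lambda)$ then gives
$$
M\ge(1-o(1))N\lambda=(1-2\eta-o(1))\,NkL/\Lambda.
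$$

*Upper bound: sampling.* Set $m=\lceil(1+2\eta)kL/\Lambda\rceil$ and $n=\lfloor N/2\rfloor$, so that $m/\Lambda\to\infty$. Draw $\lceil(1+\eta)Nm\rceil$ samples from each ensemble. Each label appears at least $m$ times with probability $1-o(1)$. By Markov's inequality, with probability $1-o(1)$ each ensemble has at least $n$ such labels.

Choose $n$ of these labels uniformly in each ensemble, and keep one $m$-copy block for each. By symmetry, the chosen labels form a uniform $n$-subset. The $k$-th moment operator of the chosen states has mean squared Hilbert–Schmidt distance at most $1/n$ from that of the whole ensemble. By Eq. (1) and $n\epsilon^2\to\infty$, the MMD-$k$ distance $D'$ of the two subensembles is within $\epsilon/2$ of the target with probability $1-o(1)$.

*Upper bound: the observable.* Condition on the chosen labels. Number the blocks $1,\dots,2n$, and put $\xi_i=1$ for blocks of $\mathcal E_1$ and $\xi_i=-1$ for blocks of $\mathcal E_2$. Then $D'=n^{-2}\sum_{i,j}\xi_i\xi_jF_{ij}^k$, where $F_{ij}$ is the fidelity between the underlying states.

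Let $r$ be the least integer with $n\beta_r(m)<1$. By Eq. (A2), $r=O(\sqrt{m\Lambda})=o(m)$. Measure the single observable
$$
\widehat D=\sum_{\ell<r}a_\ell(k)X_\ell,\qquad X_\ell=\frac1{n^2}\sum_{i\ne j}\xi_i\xi_jK_\ell^{(ij)},
$$
where $K_\ell^{(ij)}$ acts on blocks $i$ and $j$. By Lemma 4 and Eq. (A1),
$$
|\mathbb E\widehat D-D'|\le4T_r(k)+2/n.\tag{B8}
$$

*Upper bound: the variance.* The input is a product vector $|\Omega\rangle$. Split the space of each block into the span of its input vector and the orthogonal complement. This decomposes the whole space into orthogonal sectors, indexed by the set of blocks that lie in the complement. The variance of $X_\ell$ is the total squared norm of $X_\ell|\Omega\rangle$ in the nonempty sectors.

Only sectors with one or two blocks contribute. Write $\beta=\beta_\ell(m)$. By property 3 of Lemma 4, the component in a one-block sector has norm at most $2(2n-1)n^{-2}\beta^{-1/2}$. By property 2, the component in a two-block sector has norm at most $2n^{-2}\beta^{-1}$. For $\ell<r$ we have $n\beta\ge1$, so
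$$
\operatorname{Var}X_\ell\le\frac{32}{n\beta}+\frac8{(n\beta)^2}\le\frac{40}{n\beta}.
$$
The standard deviation in a fixed state is a seminorm on observables. Hence
$$
\sqrt{\operatorname{Var}\widehat D}\le7\sum_{\ell<r}a_\ell(k)\,(n\beta_\ell(m))^{-1/2}.\tag{B9}
$$

*Upper bound: the total error.* Let $\alpha=\min\{1/2,(1+\eta)L/\Lambda\}$. Then $\alpha k/m\le(1+\eta)/(1+2\eta)$. By Eq. (A3) and $r=o(m)$, there is a constant $\zeta<1$, depending only on $\eta$, such that for large $N$
$$
\beta_\ell(m)^{-\alpha}\le e^{\zeta\ell(\ell+1)/(k+1)}\qquad(\ell\le r).
$$
In Eq. (B9) we may replace the exponent $-1/2$ by $-\alpha$, because $n\beta_\ell(m)\ge1$. Bounding $a_\ell(k)$ by Eq. (A2) gives
$$
\sqrt{\operatorname{Var}\widehat D}\le7n^{-\alpha}\sum_{\ell\ge0}\frac{2\ell+1}{k+1}e^{-(1-\zeta)\ell(\ell+1)/(k+1)}=O(n^{-\alpha}).
$$
Since $n\beta_r(m)<1$, we also have
$$
T_r(k)\le T_r(k)\,(n\beta_r(m))^{-\alpha}\le n^{-\alpha}\exp\frac{\zeta r(r+1)-r^2}{k+1}=O(n^{-\alpha}).
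$$
Finally, $n^{-\alpha}=O(N^{-1/2}+\epsilon^{1+\eta})=o(\epsilon)$. By Eq. (B8) and Chebyshev's inequality, the outcome is within $\epsilon/2$ of $D'$ with probability $1-o(1)$. Thus
$$
M\le(1+\eta)(1+2\eta+o(1))\,NkL/\Lambda.
$$
Letting $\eta\to0$ in the two bounds proves the theorem. ∎

### 4. Proofs of Theorem 4 and Corollary 5

*The sequence $\omega_t$.* The probability measures on pure states form a weakly compact metrizable space, so the maximum defining $\omega_t$ is attained. Taking partial traces shows that $\omega_t$ is nonincreasing. Suppose its limit were positive. A subsequence of maximizers would then converge to two pairs of measures with equal moments of all orders and different values of $\mathcal D$. This is impossible, because the moments determine a measure by the Stone–Weierstrass theorem.

*Lower bound.* This part follows the collision argument of Ref. [1]. Let $(\mu_0,\nu_0)$ and $(\mu_1,\nu_1)$ attain $\omega_{t-1}>2\epsilon$. Under hypothesis $h$, draw the states of the two ensembles independently from $\mu_h$ and $\nu_h$. By continuity and the law of large numbers, $\mathcal D(\mathcal E_1,\mathcal E_2)\to\mathcal D(\mu_h,\nu_h)$ in probability. The estimator therefore gives a test with error at most $\delta+o(1)$ under each hypothesis.

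Conditional on the labels, the prior-averaged inputs coincide unless some label of either ensemble appears at least $t$ times. Hence
$$
1-2\delta-o(1)\le2\binom MtN^{1-t},
$$
which gives $M=\Omega(N^{1-1/t})$.

*Upper bound.* Suppose $\omega_t<2\epsilon$. By compactness, there is $\eta>0$ with the following property. If the corresponding $t$-th moments of two pairs of measures are within $2\eta$ in Hilbert–Schmidt norm, then their values of $\mathcal D$ differ by at most $2\epsilon$.

Fix an orthonormal basis of Hermitian operators on $\mathrm{Sym}^t(\mathbb C^d)$. For each ensemble and each basis element, collect $n$ blocks of size $t$ by Lemma 5, measure that element on every block, and average. By Lemma 5 and Hoeffding's inequality, some $n$ independent of $N$ gives both moment operators within $\eta$, with probability at least $1-\delta$. This uses $O(N^{1-1/t})$ samples.

Consider all pairs of measures whose $t$-th moments are within $\eta$ of the estimates. Their values of $\mathcal D$ lie in an interval of length at most $2\epsilon$. Output its midpoint. On the success event the true pair belongs to this set, so the error is at most $\epsilon$. ∎

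*Proof of Corollary 5.* The function $\sqrt W$ is the 2-Wasserstein metric for the ground metric $\sqrt{1-F}$. It satisfies the triangle inequality, is at most one, and is weakly continuous.

Draw $\psi\sim\mu$ and apply the POVM $\binom{t+d-1}t\phi^{\otimes t}\,d\phi$ to $\psi^{\otimes t}$. The law $\tilde\mu$ of the outcome depends only on $R_t(\mu)$. The mean fidelity between $\psi$ and the outcome is $(t+1)/(t+d)$ [16]. This coupling gives $W(\mu,\tilde\mu)\le(d-1)/(t+d)$.

If $R_t(\mu)=R_t(\mu')$, then $\tilde\mu=\tilde\mu'$, and so $\sqrt{W(\mu,\mu')}\le2\sqrt{(d-1)/(t+d)}$. Apply this to both arguments of $W$, and use $|x^2-y^2|\le2|x-y|$ on $[0,1]$. We obtain
$$
\omega_t\le8\sqrt{\frac{d-1}{t+d}}.
$$
For $t=\lfloor16d/\epsilon^2\rfloor$ this is less than $2\epsilon$. Theorem 4 then gives $M=O(N^{1-1/t})=O(N^{1-\epsilon^2/(16d)})$. ∎
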